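\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\head}[1]{\medskip\noindent{\sffamily\bfseries #1}}

\title{\sffamily\bfseries The Value of Each Batch: Sample Complexity of Learning IFR Distributions from Noisy Quantile Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Price tests and inspections reveal only whether a random quantity falls below a chosen knot. Such studies are run in batches, and the knots can be revised only between batches. We ask how many observations are needed, with any fixed number $B$ of batches, to estimate a distribution with increasing failure rate (IFR). For support in $[0,1]$, a known density bound $L\ge16$, and small uniform error $\eps$, the answer is $L\eps^{-3}$ when $B=1$ and
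\[
\sqrt{\ln L}\,\eps^{-5/2}+(L\eps^{-15})^{1/(B+4)}+\eps^{-1}(L/\eps)^{1/B}
\]
when $B\ge2$, times a logarithmic confidence factor. The upper and lower bounds agree up to constants depending on $B$ when the failure probability is at most $\eps/L$, and up to one further logarithm otherwise. Thus, for fixed $L$, no offline design converges faster than $N^{-1/3}$ with $N$ observations, while two batches attain the optimal sequential rate $(\ln N/N)^{2/5}$. In L\'evy distance, two batches attain the optimal sequential order for regular distributions on $[0,1]$ with no density bound. For valuations in $[1,2]$ and unit costs in $[0,1/2]$, we also determine, up to a logarithm, the $B$-batch cost of choosing $q$ prices. With two batches it is $\sqrt q\,\eps^{-9/4}$, until it reaches the cost of learning the whole distribution.
\end{abstract}

\noindent\emph{Key words:} Current status data, batched experiments, shape constraints, minimax sample complexity, estimate-then-optimize

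\section{Introduction}\label{sec:intro}

A firm that learns a cumulative distribution function (cdf) from binary outcomes must decide where to experiment and how often to reconsider that choice. Revising the plan after every observation is rarely possible, but revising it once or twice often is. Two settings illustrate the situation.

\begin{example}[Revenue Management]
A retailer can show many prices to randomly selected customers in the same month, but every new list of test prices needs approval. It must decide whether to spend its testing budget in one month or to hold part of it back.
\end{example}

\begin{example}[Reliability]
A manufacturer ages a lot of sealed components and opens each one at an assigned time to see whether it still works. Ages cannot be revisited within a lot. Acting on the results therefore requires starting another lot and waiting again.
\end{example}

\citet{chan2026} call such observations \emph{noisy quantile data} and call the tested values \emph{knots}. They give a tractable maximum likelihood estimator for distributions with increasing failure rate (IFR) and related properties. With $N$ observations at knots fixed in advance, they prove a uniform error of order $N^{-1/4}$ for bounded densities and $N^{-1/3}$ under further smoothness. They offer their design guidelines as heuristics and leave adaptive data collection open. They also argue for estimating the whole cdf because it can be reused in many decisions.

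This raises three questions. What is the least amount of data that any design needs? How much does each revision of the plan save? How much more does a reusable estimate cost than a few decisions? Our contributions are as follows.

\begin{enumerate}
\item \emph{Sample Complexity for Every Number of Batches.} For IFR distributions on $[0,1]$ with density at most $L$, we prove upper and lower bounds for every fixed $B$. They match in the accuracy and in $L$ simultaneously, up to at most one logarithm (Theorem~\ref{thm:main}). With two or three batches, a regime appears that neither sequential approximation nor search explains. Its two-batch cost is $L^{1/6}\eps^{-5/2}$.

\item \emph{How Many Batches Are Enough.} When $L$ is a power of $1/\eps$, we find the exact number of batches needed to match the order of fully sequential designs. When $L$ is fixed, the number is two (Theorem~\ref{thm:seq}). In L\'evy distance it is two for regular distributions on $[0,1]$, with no density bound (Theorem~\ref{thm:levy}).

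\item \emph{Additional Failure-Rate Properties.} Under a fixed density bound, a second batch lowers the exponent of $1/\eps$ from $3$ to $5/2$ for decreasing failure rates and for increasing generalized failure rates. No amount of adaptivity lowers it for increasing failure rate average or for new better than used (Proposition~\ref{prop:classes}).

\item \emph{The Cost of Reuse.} In a pricing model with margins bounded away from zero, we determine up to a logarithm the $B$-batch cost of finding near-optimal prices for $q$ unit costs (Theorem~\ref{thm:price}). Offline, the whole cdf costs essentially no more than one price. With two batches, the cost grows like $\sqrt q$ up to $q=\eps^{-1/2}$.
\end{enumerate}

\subsection{Related Literature}

Our results connect shape-constrained estimation, learning from adaptive queries, and batched experimentation.

\head{Estimating Shape-Constrained Distributions.} \citet{dumbgen2004} obtain uniform rates for concave regression and for concave cdfs under current status censoring. Their rate is $(\ln N/N)^{1/3}$ for Lipschitz functions and $(\ln N/N)^{2/5}$ when the derivative is also Lipschitz. \citet{chu2026} study log-concave cdfs under interval censoring. In these papers, as in \citet{chan2026}, the inspection points do not respond to the outcomes of other subjects. We assume no smoothness of the density, so the failure rate may jump.

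\head{Adaptive Queries.} The closest work is \citet{leme2023a}. Together with a lower bound of \citet{leme2023b}, it shows that $\eps^{-5/2}$ sequential queries, up to polylogarithmic factors, are necessary and sufficient to learn a regular distribution in L\'evy distance. Their algorithm runs binary searches to isolate regions where the survival function and the density are of constant order. It then subdivides a coarse grid in proportion to the change in density. We borrow both the dyadic survival levels and this subdivision rule. Theorem~\ref{thm:levy} reduces the adaptivity to two batches and removes the logarithmic gap.

\citet{simchowitz2018} give nearly instance-optimal sequential guarantees for convex regression, using recursive secant approximation. They also show that a single kink forces a uniform passive design to take order $\eps^{-3}$ samples. Our offline and sequential lower bounds adapt their chord perturbations. For one price, \citet{jin2026} prove sequential complexities of order $\eps^{-2}\ln(1/\delta)$ under IFR and $\eps^{-3}\ln(1/\delta)$ under increasing failure rate average. These results place no intermediate limit on the number of batches.

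\head{Batched Experiments.} Limited adaptivity has been studied for bandits \citep{perchet2016,gao2019}, pricing \citep{cheung2017}, and change-point estimation \citep{lan2009}. The search stage of our design is of the kind used for change points. The accuracy schedule and nested hard instances in our pricing result follow the pattern of batched bandits, including continuum-armed versions \citep{feng2022,liu2024}. The new feature there is the dependence on the number of decisions.

\head{This paper.} The exponents $3$ and $5/2$ at the two extremes of adaptivity were known in closely related models. To our knowledge, the sample complexity between these extremes was not, nor was its sharp dependence on the density bound or on the number of decisions.

\section{Problem Definition}\label{sec:problem}

Let $X$ have cdf $F$, survival function $S=1-F$, and cumulative failure rate $H=-\ln S$. We regard $H$ and $1/S$ as extended-valued functions on $\mathbb R$. The distribution is \emph{IFR} if $H$ is convex and \emph{regular} if $1/S$ is convex. Since $1/S=e^H$, IFR implies regular. Let $\cF_L$ be the set of absolutely continuous IFR cdfs supported in $[0,1]$ with density at most $L$. Our IFR lower bounds use only cdfs with full support, so the results also hold under the full-support convention of \citet{chan2026}.

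An observation at knot $x$ is an independent Bernoulli variable with mean $F(x)$. A \emph{$B$-batch design with budget $N$} works in $B$ stages. In each stage it selects a list of knots, with repetitions allowed, and then sees one observation for each entry. The list and its length may depend on earlier stages and on independent randomization. The total number of observations is at most $N$ on every sample path. The case $B=1$ is an offline design, and $B=\infty$ denotes a fully sequential design.

Let $N_B(\eps,\delta,L)$ be the least budget for which some $B$-batch design and estimator $\hat F$ satisfy
\[
\bP_F\Big(\sup_x|\hat F(x)-F(x)|\le\eps\Big)\ge1-\delta\qquad\text{for every }F\in\cF_L.
\]
The design may use $\eps$, $\delta$, and $L$. Throughout the paper,
\begin{equation}\label{eq:standing}
L\ge16,\qquad 0<\delta\le1/20,\qquad 0<\eps\le\eps_0,
\end{equation}
where $\eps_0$ is a small universal constant. The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ hide universal constants, and a subscript lists any parameter on which the constant depends. We write $z_+=\max\{z,0\}$ and $\kl(p,p')$ for the Bernoulli Kullback--Leibler divergence.

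\section{A Batched Design Framework}\label{sec:design}

We first reduce the problem to measuring convex functions. We then describe the last two batches, which learn the shape of the cdf, and finally the search that locates its steepest part. All proofs are in the appendices.

\subsection{Levels and Measurements}

A \emph{level} is a number $m\in\{1,\frac12,\frac14,\ldots\}$ with $m\ge\eps$. Level $m$ is responsible for the points where $m/2<S\le m$. Suppressing the dependence on $m$, put
\[
\psi:=\frac mS,\qquad g:=\min\{\psi,5\},\qquad K:=\frac{25L}m,\qquad \tau:=\frac{\eps}{4m}\le\frac14.
\]
The function $\psi$ is convex and non-decreasing, and $g$ is $K$-Lipschitz. Fix a confidence parameter $\Lambda\ge1$.

\begin{lemma}[\textbf{Measurement}]\label{lem:measure}
For $0<\eta\le1$, take $\lceil500\Lambda/(m\eta^2)\rceil$ observations at $x$. They yield an estimate $\hat g(x)\in[0,5]$ with $|\hat g(x)-g(x)|\le\eta$ with probability at least $1-2e^{-\Lambda}$.
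\end{lemma}

We call this a \emph{measurement with accuracy $\eta$} and assign it \emph{cost} $\eta^{-2}$. A cdf is \emph{consistent} if it satisfies the accuracy statement of every measurement taken. A procedure \emph{resolves} a set if it returns one function that is within $2\tau$ of $\min\{\psi,3\}$ on that set for every consistent cdf in the class. The cost bounds below hold whenever some cdf in the class is consistent.

A pair $(a^-,a^+)$ is a \emph{bracket} if $\psi(a^-)\le5$ and $\psi(a^+)\ge3$ for every consistent cdf. We allow $a^+<a^-$. By convexity and the Lipschitz bound, the slope of $\min\{\psi,3\}$ is then at most
\begin{equation}\label{eq:kappa}
\kappa(x):=\begin{cases}\min\{K,\,5/(a^--x)\},&x<a^-,\\ K,&a^-\le x<a^+,\\ 0,&\text{otherwise}.\end{cases}
\end{equation}

\subsection{Pilot and Refinement}\label{sec:refine}

Consider a cell $[x,x+r]$, with $g$ measured at $x-r$, $x$, $x+r$, and $x+2r$ to accuracy $\eta\le1/4$. Define
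\[
d^-:=g(x)-g(x-r),\qquad d^+:=g(x+2r)-g(x+r),\qquad D:=d^+-d^-,
\]
and use hats for the measured versions. The cell is \emph{discarded} if $\hat g(x)\ge3.5$. Otherwise it is \emph{steep} if $\hat g(x+2r)\ge4.5$ and \emph{ordinary} if not. An ordinary cell is \emph{curved} if $\hat D>8\eta$.

Accurate measurements on a coarse grid can show that a long stretch is nearly linear. Crude measurements on a fine grid can locate a sharp kink. The pilot batch combines a range of grids between these two. For an interval $W$ with $K|W|\ge1$, set
\begin{gather*}
\beta:=(K|W|\tau^3)^{1/6},\qquad \eta_*:=\min\{\beta^2,1/4\},\qquad T:=\lfloor\log_2(\eta_*/\tau)\rfloor,\qquad k_0:=\lceil\beta/\tau\rceil,\\
\eta_i:=\tau\,2^{\,i/2+\min\{i,\,2T-i\}/4},\qquad i=0,\ldots,2T.
\end{gather*}

\emph{Pilot batch.} For every depth $i\le2T$, divide $W$ into $k_02^i$ equal cells. Measure $g$ with accuracy $\eta_i$ at their endpoints and at one more grid point on each side of $W$.

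\emph{Final batch.} Starting from depth $0$, bisect every steep or curved cell, and continue down to depth $2T$. This step uses only the pilot data. Cut each resulting ordinary cell of depth $i$ into $1+\lfloor(\hat D+4\eta_i)/\tau\rfloor$ equal parts. Cut each resulting steep cell into as few parts as possible with $\int\kappa\le\tau$ on every part. Measure $g$ with accuracy $\tau$ at the endpoints of all parts.

\begin{lemma}[\textbf{Refinement}]\label{lem:refine}
Suppose that $K|W|\ge1$ and that a bracket is known before the final batch. Then these two batches resolve $W$ at cost
\[
O\big((K|W|)^{1/6}\tau^{-5/2}+K(a^+-a^-)_+\,\tau^{-3}\big).
\]
\end{lemma}

To the left of a point where $\psi$ is known to be small, a geometric pilot grid is cheaper.

\begin{lemma}[\textbf{Geometric Grid}]\label{lem:outer}
Let $0<w\le1$ and $\ell:=1+\ln(1/w)$. Suppose that $\psi(a)\le5$ for every consistent cdf. Then two further batches resolve $[a-1,a-w]$ at cost $O(\tau^{-5/2}\sqrt\ell+\tau^{-2}\ell)$.
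\end{lemma}

\subsection{Search}

The pair $(0,1)$ is a bracket. An \emph{$n$-ary search step} divides the current bracket into $n$ equal cells and measures $g$ at the interior grid points with accuracy $1/4$. It keeps the first cell whose right endpoint has $\hat g\ge4$, or the last cell if there is none. The endpoints of this cell again form a bracket, and the cost is $O(n)$.

With only two batches, a separate search for every level would waste a logarithmic factor. The IFR property lets all levels share one search.

\begin{lemma}[\textbf{Shared Search}]\label{lem:shared}
For any integer $n\ge1$, one batch of $O(n\Lambda)$ observations provides $O(n)$ accuracy statements per level, each true with probability at least $1-2e^{-\Lambda}$. Count these among the measurements. If some cdf in $\cF_L$ is consistent, they determine brackets $(a_m^-,a_m^+)$ for all levels with $\sum_m m(a_m^+-a_m^-)_+\lesssim1/n$.
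\end{lemma}

Algorithm~\ref{alg:main} assembles these steps. It fits the cdf by feasibility. We make no claim about the maximum likelihood estimator on the same data or about computation time.

\begin{algorithm}[ht]
\caption{IFR Estimation in $B\ge2$ Batches}\label{alg:main}
\begin{algorithmic}[1]
\IF{$B=2$}
\STATE In batch 1, run the shared search with $n=\lceil\sqrt L\,\eps^{-3/2}\rceil$.
\STATE In batches 1 and 2, apply Lemma~\ref{lem:refine} to $W=[0,1]$ at every level.
\ELSE
\FOR{all levels $m$, in parallel}
\STATE Set $n:=\lceil(K\tau^{-15})^{1/(B+4)}+(K\tau^{-3})^{1/B}\rceil$.
\STATE Run an $n$-ary search step in each of batches $1,\ldots,B-1$.
\STATE After batch $B-2$, let $a$ be the left end of the bracket and $w:=\max\{n^{-(B-2)},1/K\}$.
\STATE In batches $B-1$ and $B$, apply Lemma~\ref{lem:refine} to $[a-w,a+w]$ and Lemma~\ref{lem:outer} to $[a-1,a-w]$.
\ENDFOR
\ENDIF
\RETURN any consistent $\hat F\in\cF_L$, or an arbitrary member if none is consistent.
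\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}\label{sec:theory}

We state the main bound, compare it with fully sequential designs, and draw consequences for data collection.

\subsection{A Fixed Number of Batches}

Define $M_1:=L\eps^{-3}$ and, for $B\ge2$,
\begin{equation}\label{eq:M}
M_B:=\underbrace{\sqrt{\ln L}\;\eps^{-5/2}}_{\text{curvature}}+\underbrace{(L\eps^{-15})^{1/(B+4)}}_{\text{hidden kink}}+\underbrace{\eps^{-1}(L/\eps)^{1/B}}_{\text{search}}.
\end{equation}

\begin{theorem}[\textbf{Batched Sample Complexity}]\label{thm:main}
Under \eqref{eq:standing}, for every integer $B\ge1$,
\[
M_B\ln\frac1\delta\;\lesssim_B\;N_B(\eps,\delta,L)\;\lesssim_B\;M_B\ln\frac L{\eps\delta}.
\]
In particular, $N_B\asymp_BM_B\ln(1/\delta)$ whenever $\delta\le\eps/L$.
\end{theorem}

Each term in \eqref{eq:M} has its own cause. The curvature term is the cost of measuring a failure rate that rises gradually from order one to order $L$. The search term is the cost of locating a drop of height about $\eps$ and width about $\eps/L$ in the upper tail. The middle term comes from a kink inside a short curved stretch of the cdf. The design must find the stretch, then find the kink, and still have a batch left to measure it.

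Table~\ref{tab:exponents} evaluates \eqref{eq:M} when $L$ is a power of $1/\eps$. The hidden kink determines the exponent for $B=2$ and $0<p<3$, and for $B=3$ and $5/2<p<17/4$.

\begin{table}[ht]
\centering
\begin{tabular}{cl}
\toprule
Batches & Exponent of $1/\eps$\\
\midrule
$1$ & $3+p$\\
$2$ & $\max\{(15+p)/6,\ (3+p)/2\}$\\
$3$ & $\max\{5/2,\ (15+p)/7,\ (4+p)/3\}$\\
$B\ge4$ & $\max\{5/2,\ 1+(1+p)/B\}$\\
\bottomrule
\end{tabular}
\caption{Sample complexity when $L=16\eps^{-p}$ with $p\ge0$, ignoring logarithms.}\label{tab:exponents}
\end{table}

\subsection{Comparison with Sequential Designs}

\begin{theorem}[\textbf{Number of Batches Needed}]\label{thm:seq}
Under \eqref{eq:standing},
\begin{equation}\label{eq:seq}
N_\infty(\eps,\delta,L)\gtrsim\min\big\{\sqrt{\ln L}\;\eps^{-5/2},\,\eps^{-3}\big\}\ln\frac1{\eps\delta}.
\end{equation}
Fix $p\ge0$ and let $B(p):=\lceil\max\{2+2p/5,\,(2+2p)/3\}\rceil$. If $L\le16\eps^{-p}$, then
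\[
N_{B(p)}\asymp_pN_\infty\asymp_p\sqrt{\ln L}\;\eps^{-5/2}\ln\frac1{\eps\delta}.
\]
If $L=16\eps^{-p}$ and $B<B(p)$, then $N_B/N_\infty$ grows at least as a positive power of $1/\eps$.
\end{theorem}

For fixed $L$ and $\delta$, Theorems~\ref{thm:main} and~\ref{thm:seq} show that the best worst-case error is of order $(\ln N/N)^{2/5}$ for every $B\ge2$, including $B=\infty$. For $B=1$ it is at least of order $N^{-1/3}$.

The density bound is needed because uniform error punishes a small misplacement of a steep drop. The L\'evy distance forgives this. It is the infimum of those $t>0$ with $F(x-t)-t\le\hat F(x)\le F(x+t)+t$ for all $x$.

\begin{theorem}[\textbf{Two Batches Without a Density Bound}]\label{thm:levy}
Let $\eps$ and $\delta$ satisfy \eqref{eq:standing}. Consider all IFR distributions, or all regular distributions, supported in $[0,1]$. For every $2\le B\le\infty$, the least budget that guarantees L\'evy distance at most $\eps$ with probability $1-\delta$ is of order $\eps^{-5/2}\ln(1/(\eps\delta))$, with universal constants. For $B=1$ it is at least of order $\eps^{-3}\ln(1/\delta)$.
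\end{theorem}

\subsection{Batched Data Collection Design}

These results concern worst-case orders, and we have not optimized constants. Within that scope they support three guidelines.
\begin{enumerate}
\item[(a)] Reserve part of the budget for a second batch. An offline grid attains the exponent $3$ for any cdf with bounded density, so IFR improves the exponent only if the plan can be revised.
\item[(b)] Place the second-batch knots according to the second differences seen in the first batch.
\item[(c)] When the goal is the whole cdf, use more than two batches only if uniform error matters and the distribution may be concentrated in a very small part of its known range.
\end{enumerate}

\section{Additional Failure-Rate Properties}\label{sec:classes}

\citet{chan2026} fit four further classes on $[0,\infty)$ by similar convex programs. A distribution has \emph{decreasing failure rate} (DFR) if $H$ is concave on $[0,\infty)$, and \emph{increasing generalized failure rate} (IGFR) if $H(e^v)$ is convex in $v$. It has \emph{increasing failure rate average} (IFRA) if $H(x)/x$ is non-decreasing, and is \emph{new better than used} (NBU) if $H$ is superadditive. For data collection, these classes fall into two groups.

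\begin{proposition}[\textbf{Which Properties Reward Adaptivity}]\label{prop:classes}
Consider distributions supported in $[0,\infty)$ with density at most $16$. Measure uniform error on $[0,1]$, and let $\eps$ and $\delta$ satisfy \eqref{eq:standing}.
\begin{enumerate}
\item[(i)] For DFR and for IGFR, the sample complexity is of order $\eps^{-5/2}\ln(1/(\eps\delta))$ for all $2\le B\le\infty$. For $B=1$ it is at least of order $\eps^{-3}\ln(1/\delta)$.
\item[(ii)] For IFRA and for NBU, it is of order $\eps^{-3}\ln(1/(\eps\delta))$ for all $1\le B\le\infty$.
\end{enumerate}
\end{proposition}

Under a curvature restriction, a local change of slope is visible from neighboring knots, so a pilot can find it. Under IFRA or NBU, the failure rate can rise and fall between two knots without affecting any other knot.

\section{Case Study: Monopolistic Pricing}\label{sec:price}

Suppose that valuations equal $1+X$, where $X$ has a continuous IFR cdf supported in $[0,1]$. No density bound is assumed. The firm sells to this population under $q$ known unit costs $c_1,\ldots,c_q\in[0,1/2]$, for example one for each supplier. At price $1+x$ and cost $c$, the expected profit is $R_c(x):=(1+x-c)S(x)$. The firm wants prices $1+\hat x_i$ such that, with probability at least $1-\delta$,
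\[
R_{c_i}(\hat x_i)\ge(1-\eps)\max_xR_{c_i}(x)\qquad\text{for all }i=1,\ldots,q.
\]
Let $N_B^{\rm price}(\eps,\delta,q)$ be the least $B$-batch budget that suffices for all such distributions, for the worst list of $q$ costs. The design may depend on the costs and need not estimate the cdf.

\begin{theorem}[\textbf{Cost of $q$ Decisions}]\label{thm:price}
Let $\bar q:=\min\{q,\eps^{-1/2}\}$, $P_1:=\eps^{-3}$, and
\[
P_B:=\frac{\bar q}{\eps^2}\Big(\frac1{\bar q^{\,2}\eps}\Big)^{2/(3^B-1)}\qquad\text{for }B\ge2.
\]
For every integer $B\ge1$ there is $\eps_B>0$ such that, for $\eps\le\eps_B$, $\delta\le1/20$, and $q\ge1$,
\[
P_B\;\lesssim_B\;N_B^{\rm price}(\eps,\delta,q)\;\lesssim_B\;P_B\ln\frac1{\eps\delta}.
\]
\end{theorem}

Thus $P_2=\bar q^{1/2}\eps^{-9/4}$ and $P_3=\bar q^{11/13}\eps^{-27/13}$. Offline, one price already has the same exponent as the whole cdf, which supports the estimate-then-optimize approach in the setting of \citet{chan2026}. Once the plan can be revised, aiming the design at a few decisions saves a power of $1/\eps$. For every $B\ge2$, this saving disappears at $q\asymp\eps^{-1/2}$, where the reusable estimate of Theorem~\ref{thm:levy} becomes optimal up to a logarithm.

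\section{Conclusion}

We have determined, up to at most one logarithm, how the data needed to learn an IFR distribution depend on the accuracy, the density bound, and any fixed number of batches. For a fixed density bound, the whole gain in order comes from the second batch. Later batches help when the distribution may be very steep or when only a few prices are needed.

Several questions remain. The logarithmic factor in Theorem~\ref{thm:main} is not settled in every regime when $\delta$ is fixed, and Theorem~\ref{thm:price} has a similar gap. Our constants depend on $B$, so the bounds do not describe a number of batches that grows with the budget. Finally, a lower bound for preventive maintenance would show whether reuse has the same cost there as in pricing.

\appendix

\section{Proofs for Section \ref{sec:design}}

\head{Proof of Lemma \ref{lem:measure} (Measurement).} Let $\hat S$ be the average of $n$ independent Bernoulli variables whose means average to $\bar S$. Theorem 1 of \citet{hoeffding1963} gives $\bP(\kl(\hat S,\bar S)>\Lambda/n)\le2e^{-\Lambda}$. Since $\kl(p,p')\ge(\sqrt p-\sqrt{p'})^2$,
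\begin{equation}\label{eq:root}
\bP\Big(\big|\hat S^{1/2}-\bar S^{1/2}\big|>\sqrt{\Lambda/n}\Big)\le2e^{-\Lambda}.
\end{equation}
Let $\hat S$ be the observed survival fraction at $x$, and set $\hat g(x):=\min\{m/\hat S,5\}$. The map $z\mapsto\min\{m/z^2,5\}$ has Lipschitz constant $\sqrt{500/m}$, so the claim follows. \qed

\head{Facts about cells.} Fix an equally spaced grid measured with accuracy $\eta\le1/4$, and fix a consistent cdf.
\begin{enumerate}
\item[(C1)] On a discarded cell, $\psi\ge3$. A steep cell has $g(x)<4<g(x+2r)$, so monotonicity allows at most two steep cells.
\item[(C2)] An ordinary cell has $g(x+2r)<5$, so $g=\psi$ up to $x+2r$. The slope on the cell therefore lies in $[d^-/r,d^+/r]$. If the cell is cut into $k$ equal parts, the chord on each part exceeds $\psi$ by at most $D/k$. Also, $|\hat D-D|\le4\eta$.
\item[(C3)] Let $d_j$ be the increment of $g$ on cell $j$, so that $D_j=d_{j+1}-d_{j-1}$. The cells with $g(x+2r)<5$ form an initial run, and the increments entering their $D_j$ are non-negative and non-decreasing. By telescoping, the sum of $D_j$ over any set of ordinary cells is at most $2\max_jd_j$. The same holds if all increments are first truncated at a common value.
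\item[(C4)] There are $O(\eta^{-1/2})$ curved cells. Indeed, let $j_1<\cdots<j_t$ be curved cells of equal parity. Each has $D>4\eta$, so induction gives $d_{j_s+1}>4s\eta$. These increments sum to at most $5$, and hence $2t^2\eta\le5$.
\end{enumerate}

\head{Proof of Lemma \ref{lem:refine} (Refinement).} Since $K|W|\ge1$, we have $\beta^2\ge\tau$, so $T\ge0$. The accuracies increase from $\eta_0=\tau$ to $\eta_{2T}=\tau2^T\in(\eta_*/2,\eta_*]$, with consecutive ratios $2^{3/4}$ or $2^{1/4}$. Note that $(K|W|)^{1/6}\tau^{-5/2}=\beta\tau^{-3}$.

\emph{Accuracy.} On a discarded cell, return $3$. On a part of an ordinary cell, interpolate the two final measurements linearly and truncate at $3$. The cell has at least $D/\tau$ parts, so the error is at most $2\tau$ by (C2). On a part of a steep cell, $\min\{\psi,3\}$ varies by at most $\tau$ by \eqref{eq:kappa}. The truncated measurement at its left endpoint is therefore within $2\tau$.

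\emph{Pilot cost.} This equals
\[
\sum_{i=0}^{2T}(k_02^i+3)\eta_i^{-2}\le4k_0\tau^{-2}\sum_{i=0}^{2T}2^{-\min\{i,2T-i\}/2}\lesssim\beta\tau^{-3}.
\]

\emph{Final cost.} Each part costs $O(\tau^{-2})$, so it suffices to count parts. An ordinary cell of depth $i$ that is not curved has at most $13\eta_i/\tau$ parts. At depth $0$ these total at most $13k_0\lesssim\beta/\tau$. By (C1) and (C4), the bisection reaches only $O(\eta_{i-1}^{-1/2})=O(\eta_i^{-1/2})$ cells at depth $i\ge1$. Hence the deeper cells of this type contribute
\[
O\Big(\sum_i\sqrt{\eta_i}/\tau\Big)=O(\sqrt{\eta_*}/\tau)=O(\beta/\tau).
\]

The remaining cells are curved or steep and have depth $2T$. Their width $r=|W|/(k_04^T)$ satisfies
\[
Kr\le K|W|\cdot\frac\tau\beta\cdot\Big(\frac{2\tau}{\eta_*}\Big)^2=\frac{4\beta^5}{\eta_*^2}=\begin{cases}4\beta,&\beta\le1/2,\\64\beta^5,&\beta>1/2.\end{cases}
\]
In both cases, $\min\{Kr,5\}\lesssim\beta$ and $\ln(1+Kr)\lesssim\beta$. A curved cell has $D>4\eta_{2T}\ge4\tau$, so it has at most $4D/\tau$ parts. By (C3), these total at most $8\min\{Kr,5\}/\tau\lesssim\beta/\tau$. On each of the at most two steep cells,
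\[
\int\kappa\le\int_0^r\min\{K,5/s\}\,ds+K(a^+-a^-)_+\le10\ln(1+Kr)+K(a^+-a^-)_+.
\]
Such a cell has at most $1+\tau^{-1}\int\kappa$ parts. Adding the contributions proves the lemma. \qed

\head{Proof of Lemma \ref{lem:outer} (Geometric Grid).} Put $s:=\min\{1/2,\sqrt{\tau\ell}\}$, $I:=\lceil\ln(1/w)/s\rceil$, and $x_i:=a-(1-s)^i$. Then $x_0=a-1$ and $x_I\ge a-w$. In the first batch, measure $g=\psi$ at $x_{-1},\ldots,x_{I+1}$ with accuracy $\tau$.

Let $d_i:=\psi(x_{i+1})-\psi(x_i)$. We have $\sum_id_i\le5$. Since $x_{i+1}=(1-s)x_i+sa$, convexity also gives $d_i\le5s$. The length of $[x_i,x_{i+1}]$ times the variation of the slope on it is at most
\[
D_i:=\frac{d_{i+1}}{1-s}-(1-s)d_{i-1},
\]
and $D_i$ is measured to within $6\tau$. For $0\le i<I$, cut this cell into $1+\lfloor(\hat D_i+6\tau)/\tau\rfloor\le13+D_i/\tau$ equal parts. In the second batch, measure their endpoints with accuracy $\tau$. As in (C2), linear interpolation has error at most $2\tau$. Moreover,
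\[
\sum_{i=0}^{I-1}D_i\le\sum_{i=0}^{I-1}\big(d_{i+1}-d_{i-1}+2sd_{i+1}+sd_{i-1}\big)\le25s.
\]
The total cost is $O(\tau^{-2}(\ell/s+s/\tau))$, which is the stated bound. \qed

\head{Proof of Lemma \ref{lem:shared} (Shared Search).} Take $\lceil40000\Lambda\rceil$ observations at each of $0,1/n,\ldots,1$. For every level $m$ and every run of $1/m$ consecutive knots, pool the observations. By \eqref{eq:root}, this estimates the square root of the average of $S$ over the run to within $\sqrt m/200$, with probability at least $1-2e^{-\Lambda}$. These are the accuracy statements.

For $0<y<1$, let $Q(y)$ be the point where $S$ equals $y$. Because $H$ is convex, $Q(y)$ is increasing and concave as a function of $\ln(1/y)$. Put $u_m:=1/(nm)$. For any two consistent cdfs, with inverses $Q$ and $\tilde Q$, we claim that
\begin{equation}\label{eq:quant}
\tilde Q(y)\le Q(y/1.1)+u_m\qquad\text{for }m/7\le y\le m/3.
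\end{equation}
Otherwise some run of $1/m$ knots has $\tilde S\ge y$ and $S\le y/1.1$ throughout. This contradicts consistency, because $\sqrt y\,(1-1.1^{-1/2})>\sqrt m/100$.

Define $a_m^-:=\inf\tilde Q(m/5)$ and $a_m^+:=\sup\tilde Q(m/3)$, over consistent cdfs in $\cF_L$. These are brackets by construction. Fix one consistent $Q$. Applying \eqref{eq:quant} in both directions gives
\[
a_m^+\le Q(m/3.3)+u_m,\qquad a_m^-\ge Q(0.22m)-u_m\ge Q(m/4)-u_m.
\]

Let $m_0$ be the largest level with $a_m^+>a_m^-$; if there is none, the sum is zero. Write $u:=u_{m_0}$ and $z:=Q(m_0/4)$. Then $z-Q(m_0/3.3)<2u$, and concavity gives $Q(m_0/8)\le z+8u$. By \eqref{eq:quant}, every consistent cdf satisfies
\[
z-u\le\tilde Q(m_0/5)\le\tilde Q(m_0/7)\le z+9u.
\]
Now use the concavity of $\tilde Q$ and the inequality $10/\ln1.4<30$. For $m\le m_0$, they give
\[
\tilde Q(m/3)\le\tilde Q(m/7)\le z+9u+30u\ln(m_0/m).
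\]
Also $a_m^-\ge a_{m_0}^-\ge z-u$. Therefore
\[
\sum_mm(a_m^+-a_m^-)_+\le u\sum_{m\le m_0}m\big(10+30\ln(m_0/m)\big)\lesssim um_0=1/n.
\]
This proves the lemma. \qed

\section{Proofs for Section \ref{sec:theory}}

\subsection{The Upper Bound in Theorem \ref{thm:main}}\label{apx:upper}

For $B=1$, estimate $F$ to within $\eps/2$ on a grid of spacing at most $\eps/(2L)$ and interpolate. Hoeffding's inequality and a union bound give the result. For $B\ge2$ we analyze Algorithm~\ref{alg:main}, assuming first that the true cdf is consistent.

\emph{Accuracy.} Every level resolves $[0,1]$. For $B\ge3$ this uses the fact that $\psi\ge3$ to the right of $a+w$. Consider two consistent cdfs and a point $x$, labeled so that $S(x)\ge\tilde S(x)$. If $S(x)\le\eps$, they differ by at most $\eps$. Otherwise some level has $m/2<S(x)\le m$, so $1\le\psi(x)<2$. Then $\min\{\tilde\psi(x),3\}\le\psi(x)+4\tau<3$, and
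\[
S(x)-\tilde S(x)=m\,\frac{\tilde\psi(x)-\psi(x)}{\psi(x)\tilde\psi(x)}\le4\tau m=\eps.
\]

\emph{Budget.} One unit of cost at level $m$ takes $O(\Lambda/m)$ observations. For $B=2$, Lemmas~\ref{lem:refine} and~\ref{lem:shared} bound the number of observations by $O(\Lambda)$ times
\[
n+\sum_m\Big(m^{4/3}L^{1/6}\eps^{-5/2}+L\eps^{-3}m(a_m^+-a_m^-)_+\Big)\lesssim n+L^{1/6}\eps^{-5/2}+\frac{L\eps^{-3}}n\lesssim M_2.
\]

For $B\ge3$, the choice of $n$ gives
\[
(Kn^{-(B-2)})^{1/6}\tau^{-5/2}\le n,\qquad Kn^{-(B-1)}\tau^{-3}\le n.
\]
The last bracket has length $n^{-(B-1)}$, so Lemma~\ref{lem:refine} costs $O(n+\tau^{-5/2})$. The search costs $O(Bn)$. In Lemma~\ref{lem:outer} we have $\ell\le1+\ln K$. Comparing $\ln K$ with $1/\tau$ shows that
\[
\tau^{-2}\ln K\le\tau^{-5/2}\sqrt{\ln K}+(\ln K)^3,
\]
and $(\ln K)^3\lesssim_BK^{1/B}\le n$. So level $m$ has cost $O_B(\tau^{-5/2}\sqrt{\ln K}+n)$. Its number of observations is $O_B(\Lambda)$ times
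\[
m^{3/2}\sqrt{\ln(L/m)}\,\eps^{-5/2}+m^{\frac{10-B}{B+4}}(L\eps^{-15})^{\frac1{B+4}}+m^{\frac{2-B}B}(L\eps^{-3})^{\frac1B}.
\]
Summed over levels, the first and third expressions are at most constant multiples of the curvature and search terms. For $B<10$, the second sums to a constant multiple of the hidden-kink term. For $B\ge10$, its sum is at most of order $\eps^{-1}(L/\eps)^{1/(B+4)}\ln(1/\eps)$, which the search term absorbs. The total is $O_B(M_B\Lambda)$.

\emph{Confidence.} As long as all earlier measurements are accurate, the design takes at most $O_B((L/\eps)^4)$ measurements. Given the past, each fails with probability at most $2e^{-\Lambda}$. A choice $\Lambda\asymp_B\ln(L/(\eps\delta))$ therefore makes the true cdf consistent with probability at least $1-\delta$. If a batch would exceed the budget, the design stops. This can happen only after a measurement has failed. \qed

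\subsection{Tools for Lower Bounds}

The first tool compares the true experiment with one whose cdf changes from batch to batch.

\begin{lemma}[\textbf{Changing the Cdf Between Batches}]\label{lem:hybrid}
Let $(F^0,F^1,G_1,\ldots,G_B)$ be a random tuple of cdfs such that no output is acceptable for both $F^0$ and $F^1$. Suppose that for all $b$, $x$, and $\sigma\in\{0,1\}$, and all values of the conditioning variables,
\[
\bE\big[\kl(G_b(x),F^\sigma(x))\mid G_1,\ldots,G_{b-1}\big]\le\alpha.
\]
Let $\sigma$ be an independent fair bit. If a $B$-batch design with budget $N$ fails on $F^\sigma$ with overall probability at most $\delta'<1/4$, then $N\alpha\ge\frac12\ln(1/(4\delta'))$.
\end{lemma}

\begin{proof}
Let $\bP$ be the joint law of the tuple, $\sigma$, the randomization, and the data when all data come from $F^\sigma$. Let $\bQ$ be the law when batch $b$ comes from $G_b$. Under $\bQ$, the output is independent of $\sigma$ given the tuple, so it fails with probability at least $1/2$. Also under $\bQ$, the knots of batch $b$ are independent of the tuple and $\sigma$ given $G_1,\ldots,G_{b-1}$. The chain rule gives
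\[
\mathrm{KL}(\bQ\|\bP)=\bE_{\bQ}\sum_b\ \sum_{x\text{ in batch }b}\kl(G_b(x),F^\sigma(x))\le N\alpha.
\]
By data processing, the left side is at least $\kl(1/2,\delta')\ge\frac12\ln(1/(4\delta'))$.
\end{proof}

The $G_b$ need not belong to the class. It suffices to check the hypothesis given any variables that determine $G_1,\ldots,G_{b-1}$. The second tool is a standard multiple-testing bound; see \citet{simchowitz2018} for a version in convex regression.

\begin{lemma}[\textbf{Disjoint Perturbations}]\label{lem:cube}
Let the cdfs $F_\omega$, $\omega\in\{0,1\}^k$, be pairwise more than $2\eps$ apart in uniform distance. Suppose that flipping $\omega_j$ changes $F_\omega$ only on a set $I_j$, with pointwise divergence at most $\alpha$, and that the $I_j$ are disjoint. Then any sequential design that has error at most $\eps$ with probability $1-\delta\ge19/20$ on every $F_\omega$ satisfies $N\ge\frac k{2\alpha}\ln(k/\delta)$.
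\end{lemma}

\begin{proof}
The events $E_\omega:=\{\sup_x|\hat F-F_\omega|\le\eps\}$ are disjoint. Let $\omega^j$ be $\omega$ with bit $j$ flipped, and average over uniform $(\omega,j)$. The average of $\bP_\omega(E_\omega)$ is at least $1-\delta$. By disjointness, the average of $\bP_{\omega^j}(E_\omega)$ is at most $\delta/k$. By the chain rule, the average of $\mathrm{KL}(\bP_\omega\|\bP_{\omega^j})$ is at most $N\alpha/k$. Data processing and joint convexity give
\[
N\alpha/k\ge\kl(1-\delta,\delta/k)\ge(1-\delta)\ln(k/\delta)-\ln2\ge\tfrac12\ln(k/\delta).\qedhere
\]
\end{proof}

Our hard IFR instances have the form
\begin{equation}\label{eq:gamma}
S(x)=(1-x)e^{-\Gamma(x)},\qquad0\le x\le1,
\end{equation}
where $\Gamma$ is convex, non-decreasing, and Lipschitz, with $\Gamma(0)=0$. Such a cdf is IFR with full support, and its density is at most $1+S\Gamma'$. For two cdfs, $|S-\tilde S|\ge\min\{S,\tilde S\}\,|H-\tilde H|$. Wherever both are bounded away from $0$ and $1$, we also have $\kl(F,\tilde F)\lesssim(H-\tilde H)^2$.

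\head{Hiding a location.} Let $\theta$ be uniform on $[1/4,1/2)$ and let $n\ge2$ be an integer. Let $\theta_b$ be $\theta$ rounded down to the grid $\{1/4+jn^{-b}/4\}$. Suppose that $F^0$ and $F^1$ agree on $(-\infty,\theta]$ with a baseline $F_*$ that depends only on $\theta_1$. Suppose also that, for some $m,w>0$,
\[
S^\sigma(x)\le\min\big\{3/4,\ 3m\,e^{-(x-\theta)_+/w}\big\}\qquad\text{for }x\ge\theta_1.
\]
Let $G_b^{\rm cut}$ equal $F_*$ to the left of $\theta_b$ and $1$ from $\theta_b$ on. Since $\kl(1,F)=-\ln(1-S)\le2S$ when $S\le3/4$,
\[
\kl(G_b^{\rm cut}(x),F^\sigma(x))\le6m\,\mathbf 1\{\theta\le x+n^{-b}\}\,e^{-(x-\theta)_+/w}.
\]
The variable $\theta_{b-1}$ determines $G_1^{\rm cut},\ldots,G_{b-1}^{\rm cut}$, and given it, $\theta$ has density at most $4n^{b-1}$. Hence
\begin{equation}\label{eq:hide}
\bE\big[\kl(G_b^{\rm cut}(x),F^\sigma(x))\mid\theta_{b-1}\big]\le48m/n\qquad\text{whenever }w\le n^{-b}.
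\end{equation}

\subsection{The Lower Bounds in Theorems \ref{thm:main} and \ref{thm:seq}}\label{apx:lower}

\head{Curvature.} Let $k$ be the largest integer such that $\lambda:=72k\eps$ satisfies $\lambda\le1$ and $2k\lambda\le\ln(L/8)$. Then $k\asymp\min\{1/\eps,\sqrt{\ln L/\eps}\}$. Let $\Gamma$ vanish on $[0,1/4]$ and then have $2k$ linear pieces with slopes $4(1+\lambda)^j$, $j=0,\ldots,2k-1$, each raising $\Gamma$ by $1/(2k)$. Continue with the last slope. The pieces end by $x=1/2$ and all slopes are at most $L/2$.

Group the pieces into $k$ consecutive pairs, and replace pair $j$ by its chord when $\omega_j=1$. Each resulting cdf \eqref{eq:gamma} lies in $\cF_L$. A chord raises $\Gamma$ by a maximum of
\[
\frac1{2k}\cdot\frac\lambda{2+\lambda}\in[12\eps,18\eps].
\]
On these pieces $1/(2e)\le S\le3/4$. So the cdfs are more than $2\eps$ apart, and Lemma~\ref{lem:cube} applies with $\alpha\lesssim\eps^2$. This proves \eqref{eq:seq}. In particular, $N_B\gtrsim\eps^{-5/2}\ln(1/\delta)$ for every $B$.

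\head{Search.} Let $B\ge2$. By the last bound, we may assume that the search term exceeds $\eps^{-5/2}$. Then $(L/\eps)^{1/B}\ge\eps^{-3/2}$ and $L\ge\eps^{-2}$. Put
\[
m:=10\eps,\qquad w:=2m/L,\qquad n:=\lfloor w^{-1/B}\rfloor\asymp(L/\eps)^{1/B}.
\]
The baseline is \eqref{eq:gamma} with $\Gamma(x)=\lambda x$, where $\lambda\in[0,4\ln(1/\eps)]$ is chosen so that $S_*(\theta_1)=m$. Define $F^\sigma$ by
\[
\Gamma^\sigma(x):=\lambda x+(x-\theta-\sigma w)_+/w.
\]
For small $\eps$, its density is at most $1+\lambda+m/w\le L$. Since $\theta+w-\theta_1\le2/n\lesssim\eps^{3/2}$, we also have $S_*(\theta+w)\ge m/2$. At $\theta+w$ the two cdfs therefore differ by at least $(1-1/e)m/2>2\eps$.

Take $G_b=G_b^{\rm cut}$ for all $b\le B$. By \eqref{eq:hide}, Lemma~\ref{lem:hybrid} applies with $\alpha\lesssim\eps/n$. This gives $N_B\gtrsim\eps^{-1}(L/\eps)^{1/B}\ln(1/\delta)$.

\head{Hidden kink.} Let $B\ge2$, $M:=(L\eps^{-15})^{1/(B+4)}$, and $\beta:=M\eps^3$. Then
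\begin{equation}\label{eq:identity}
L=M^{B-1}\beta^5.
\end{equation}
If $\beta<\sqrt{20\eps}$, then $M\lesssim\eps^{-5/2}$ and the curvature bound suffices. The $B$th power of the search term equals $M^B\beta^4\eps^{2-B}$, so the search bound suffices if $\beta>1/4$. We may therefore assume $\sqrt{20\eps}\le\beta\le1/4$.

Let $\Psi(z)$ equal $0$ for $z\le0$, $z^2$ on $[0,1]$, and $2z-1$ for $z\ge1$. Draw $\zeta$ uniformly from $[1/4,3/4]$, independently of $\theta$. Obtain $\Psi^0$ by replacing $\Psi$ on $[\zeta-\beta,\zeta+\beta]$ with the maximum of its tangents at the two endpoints:
\[
\Psi^0(z)=\zeta^2+2\zeta(z-\zeta)+2\beta|z-\zeta|-\beta^2.
\]
Let $v:=20\eps/\beta\le\beta$, and obtain $\Psi^1$ by replacing $\Psi^0$ with its chord on $[\zeta-v,\zeta+v]$. All three profiles are convex with slopes in $[0,2]$. We have $|\Psi^\sigma-\Psi|\le2\beta^2$, and $\Psi^1-\Psi^0$ has maximum $2\beta v=40\eps$.

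Put $w:=4/L$ and define $F^\sigma$ by $\Gamma^\sigma(x):=\Psi^\sigma((x-\theta)/w)$. These cdfs lie in $\cF_L$. On $[\theta,\theta+w]$ we have $1/(4e)\le S^\sigma\le3/4$, so they differ by at least $10\eps/e>2\eps$. Let $n:=\lfloor M\rfloor$ and choose the comparison cdfs as follows.
\begin{itemize}
\item For $b\le B-2$, take $G_b^{\rm cut}$ with the uniform baseline and $m=1$. Since $M\beta^5=\beta^6/\eps^3\ge4$, identity \eqref{eq:identity} gives $w\le n^{-(B-2)}$. By \eqref{eq:hide}, the expected divergence is $O(1/M)$.
\item For $G_{B-1}$, use $\Gamma(x)=\Psi((x-\theta)/w)$, which reveals $\theta$ but not $\zeta$. The divergence is $O(\beta^4)$ and vanishes unless $|x-\theta-\zeta w|\le\beta w$. Given $\theta_{B-2}$, this event has probability at most $8\beta wn^{B-2}$. By \eqref{eq:identity}, the expectation is $O(\beta^5M^{B-2}/L)=O(1/M)$.
\item Take $G_B=F^0$. The divergence is $O(\eps^2)$ and vanishes unless $|(x-\theta)/w-\zeta|\le v$. Given $\theta$, this event has probability at most $4v$. The expectation is $O(\eps^3/\beta)=O(1/M)$.
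\end{itemize}
Lemma~\ref{lem:hybrid} gives $N_B\gtrsim M\ln(1/\delta)$.

\head{One batch.} Use the same $F^0$ and $F^1$ with $\beta=1/4$, and take $G_1=F^0$. The divergence is $O(\eps^2)$, and averaging over $\theta$ shows that it is non-zero with probability at most $8vw\lesssim\eps/L$. Hence $N_1\gtrsim L\eps^{-3}\ln(1/\delta)$.

\head{Completing the proofs.} If $\ln L\le1/\eps$, then \eqref{eq:seq} supplies the curvature term of $M_B$. Otherwise that term is at most $(\ln L)^3\lesssim_BL^{1/B}$, and the search bound covers it. This proves Theorem~\ref{thm:main}.

For Theorem~\ref{thm:seq}, suppose that $L\le16\eps^{-p}$. Then $\ln L\lesssim_p1/\eps$ and $\ln(L/(\eps\delta))\asymp_p\ln(1/(\eps\delta))$. For $B\ge2$, the last two terms of \eqref{eq:M} have exponents at most $(15+p)/(B+4)$ and $1+(1+p)/B$, with equality when $L=16\eps^{-p}$. Both are at most $5/2$ exactly when $B\ge B(p)$. For $B=1$ the exponent is at least $3$. The remaining claims follow from Theorem~\ref{thm:main} and \eqref{eq:seq}. \qed

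\subsection{Proof of Theorem \ref{thm:levy}}

L\'evy distance at most $\eps$ from a member of $\cF_{16}$ implies uniform distance at most $17\eps$. Both lower bounds therefore follow from Appendix~\ref{apx:lower}. For the upper bound we give a two-batch design with L\'evy error $2\eps$ for regular distributions. Lemma~\ref{lem:measure} and facts (C1)--(C3) do not use the density bound.

\emph{Design.} Let $r:=1/\lceil\eps^{-1/2}\rceil$. At each level, the first batch measures $g$ at $-r,0,r,\ldots,1+r$ with accuracy $\tau$. Classify the cells as in Section~\ref{sec:refine}. Cut a steep cell into $1/r$ equal parts and assign it accuracy $\eta=\tau$. For an ordinary cell, let $\eta$ be the least of $\tau,2\tau,4\tau,\ldots$ with $\hat d^-\le10\eta/r$, and cut it into
\[
\min\big\{1/r,\ 1+\lfloor(\hat D+4\tau)/\eta\rfloor\big\}
\]
equal parts. Since $\hat d^-\le5$, we have $\eta\le\max\{\tau,r\}\le1/4$. The second batch measures the endpoints of each part with the accuracy of its cell. Return any consistent regular cdf supported in $[0,1]$.

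\emph{Budget.} Fix $\eta$. An ordinary cell with this accuracy has $d^-\le11\eta/r$ and at most $9+\min\{D,\eta/r\}/\eta$ parts. Moreover,
\[
\min\{D,\eta/r\}\le\min\{d^+,12\eta/r\}-\min\{d^-,12\eta/r\}.
\]
By (C3), these cells have at most $33/r$ parts in total. Summing $\eta^{-2}/r$ over dyadic $\eta\ge\tau$ shows that the level costs $O(\tau^{-2}/r)$, including the first batch and the steep cells. It thus takes $O(\Lambda m\eps^{-5/2})$ observations. Summing over levels and taking $\Lambda\asymp\ln(1/(\eps\delta))$, as in Appendix~\ref{apx:upper}, gives the stated budget.

\emph{Accuracy.} Take two consistent cdfs and a point $x$ with $S(x)>\eps$. Choose the level with $m/2<S(x)\le m$, and let $y:=x-r^2$. Suppose first that $y\ge0$. Since $\psi(y)<2$, a cell containing $y$ is not discarded. If it has $1/r$ parts, there is a measured point in $[y-r^2,y]$, and monotonicity gives $\tilde\psi(y-r^2)\le\psi(y)+2\eta$. Otherwise, comparing chords and using (C2) gives $\tilde\psi(y)\le\psi(y)+3\eta$. In both cases,
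\[
\tilde\psi(y-r^2)\le\psi(y)+3\eta.
\]
If $\eta>\tau$, minimality gives $d^-\ge5\eta/r-2\tau\ge4\eta/r$. The slope of $\psi$ to the right of $y$ is then at least $4\eta/r^2$, so $\psi(x)\ge\psi(y)+4\eta$. For every $\eta$ we conclude that $\tilde\psi(x-2r^2)\le\psi(x)+3\tau$, and hence
\[
\tilde S(x-2\eps)\ge S(x)-\eps.
\]
This inequality is immediate if $y<0$ or $S(x)\le\eps$. Exchanging the two cdfs shows that their L\'evy distance is at most $2\eps$. Replacing $\eps$ by $\eps/2$ completes the proof. \qed

\section{Proofs for Section \ref{sec:classes}}

\head{Proof of Proposition \ref{prop:classes}.} \emph{Lower bounds in (i).} The IGFR class contains $\cF_{16}$. For DFR, take the functions $\Gamma$ from the curvature and one-batch constructions with $L=16$, continued linearly, and set $H(x):=9x-\Gamma(x)$. This $H$ is concave with slope in $[1,9]$. The perturbations of $H$ keep their sizes and locations, and $S$ stays bounded away from $0$ and $1$ on $[1/4,3/4]$. Both arguments therefore apply after multiplying $\eps$ by a constant.

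\emph{Upper bound for DFR.} Here $S$ is convex and $16$-Lipschitz on $[0,\infty)$. Estimate it to within $\eps/2$ at the multiples of $r:=1/\lceil\eps^{-1/2}\rceil$ in $[0,1+r]$. Define $D$ as before, with $S$ in place of $g$. These quantities are non-negative and sum to at most $32r$. Cut the first cell into $\lceil32r/\eps\rceil$ equal parts, and every other cell in $[0,1]$ into $1+\lfloor2(\hat D+2\eps)/\eps\rfloor$ equal parts. There are $O(\eps^{-1/2})$ parts. Estimating $S$ to within $\eps/2$ at their endpoints and interpolating gives error at most $\eps$. Each estimate takes $O(\eps^{-2}\ln(1/(\eps\delta)))$ observations.

\emph{Upper bound for IGFR.} At each level, $\psi(e^v)$ is convex and non-decreasing in $v$. For $j=0,\ldots,\lceil\ln(K/\tau)\rceil$, the function $g(e^v)$ has Lipschitz constant $K_j:=Ke^{1-j}$ on $v\le1-j$. Divide $[-j-1,-j]$ into $k_j:=\lceil\sqrt{K_j/\tau}\rceil$ cells, and run the procedure of Section~\ref{sec:refine} at this single depth, with accuracy $\tau$ and $\kappa\equiv K_j$. By (C1)--(C3), it resolves the interval with $O(k_j+K_j/(k_j\tau))=O(k_j)$ measurements. For $x\le\tau/K$, the value of $g$ is within $\tau$ of $m$. Since $\sum_jk_j\lesssim\sqrt{K/\tau}$, the level takes $O(\Lambda m\eps^{-5/2})$ observations. Conclude as in Appendix~\ref{apx:upper}.

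\emph{Part (ii).} The offline upper bound uses only the density bound. IFRA implies NBU, so it suffices to prove the lower bound for IFRA. In \eqref{eq:gamma}, drop convexity and let $\Gamma$ vanish on $[0,1/2]$ and have slope $3$ beyond $5/8$. Divide $[1/2,5/8]$ into $k$ equal intervals. On the two halves of interval $j$, use slopes $(1,3)$ or $(3,1)$ according to $\omega_j$.

On $[1/2,5/8]$ we have $x\Gamma'(x)\ge1/2\ge\Gamma(x)$, and $x\Gamma'\ge\Gamma$ also holds elsewhere. Hence $\Gamma(x)/x$ is non-decreasing, and so is $H(x)/x$. The density is at most $4$. Flipping $\omega_j$ changes $\Gamma$ only on interval $j$, by a maximum of $1/(8k)$. With $k=\lfloor1/(100\eps)\rfloor$, the cdfs are more than $2\eps$ apart and Lemma~\ref{lem:cube} applies with $\alpha\lesssim\eps^2$. \qed

\section{Proofs for Section \ref{sec:price}}

For a cost $c$, put $\gamma:=1-c\in[1/2,1]$ and $u(x):=\ln(x+\gamma)-H(x)$. This log-profit is strictly concave where it is finite. Let $x^*\ge0$ be its maximizer and $u^*$ its maximum.

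\subsection{The Upper Bound in Theorem \ref{thm:price}}

By Hoeffding's inequality, $O(t^{-2}\Lambda)$ observations measure $\min\{H(x),3\}$ to accuracy $t$ with probability at least $1-2e^{-\Lambda}$. We take $\Lambda\asymp_B\ln(1/(\eps\delta))$ and assume, as before, that all measurements are accurate. They give measured values of $u$ for every cost. Where the truncation binds in $[0,1]$, the truncated value of $u$ is at most $\ln2-3<u(0)-3/2$. Every grid below has accuracy at most $1/8$ and contains a point with $u\ge u(0)-1/8$. Truncated points are therefore never retained or selected.

\emph{Two simple cases.} The slope of $u$ on $[0,1]$ is at most $2$. For $B=1$, a grid with spacing and accuracy at most $\eps/8$ therefore serves all costs. Next let $B\ge2$ and $q>\eps^{-1/2}$. By Theorem~\ref{thm:levy}, obtain $\hat S$ with $S(x+t)-t\le\hat S(x)\le S(x-t)+t$ for all $x$. Let $y$ maximize $(y+\gamma)\hat S(y)$ over $[-t,1]$ to within $t$. Then
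\[
R_c(y-t)\ge(y+\gamma)\hat S(y)-O(t)\ge(x^*-t+\gamma)\hat S(x^*-t)-O(t)\ge R_c(x^*)-O(t).
\]
Since $R_c(x^*)\ge1/2$, it suffices to take $t$ a small multiple of $\eps$.

From now on, $B\ge2$ and $q\le\eps^{-1/2}$. Define
\[
t_b:=\frac1{8q^2}(q^2\eps)^{(1-3^{-b})/(1-3^{-B})},\qquad b=0,\ldots,B.
\]
These numbers are non-increasing, $t_B=\eps/8$, and $qt_{b-1}/t_b^3=64P_B$. Batch $b$ will use accuracy $t_b$. It thus suffices to use $O(qt_{b-1}/t_b)$ knots in batch $b$.

Let $\ell(t)$ be the length of the interval $\{x\ge-1/4:u(x)\ge u^*-t\}$. By concavity, $\ell(\lambda t)\ge\lambda\ell(t)$ for $0\le\lambda\le1$. For each cost we maintain an equally spaced grid spanning an interval that contains $x^*$. After batch $b$, \emph{retain} the grid points whose measured value is within $2t_b$ of the largest. Let $u_{\max}$ be the best true value on the grid. A point attaining it is retained, and every retained point has $u\ge u_{\max}-4t_b$. Let $J$ be the convex hull of the retained points, extended by one grid step on each side where the grid allows. By concavity, $x^*\in J$.

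\emph{Batches after the second.} Call the grid of batch $b$ \emph{fine} if its spacing is at most $\ell(t_b)$. A fine grid has $u_{\max}\ge u^*-t_b$, so its retained points have $u\ge u^*-5t_b$. If $b<B$, then
\[
|J|\le\ell(5t_b)+2\ell(t_b)\le7\ell(t_b)\le7(t_b/t_{b+1})\,\ell(t_{b+1}).
\]
Cutting $J$ into $\lceil7t_b/t_{b+1}\rceil$ equal parts gives a fine grid for the next batch, within the allowed number of knots. If $b=B$, any retained point has profit ratio at least $e^{-5\eps/8}\ge1-\eps$. It remains to produce fine grids in batch 2.

\emph{The first batch.} All costs share the grid $x_j=js$ on $[0,1]$, where $s:=1/(8\lceil1/(8qt_1)\rceil)$. It has $O(1/(qt_1))=O(qt_0/t_1)$ knots. Also $s\le qt_1\le1/8$ and $8s^2\le t_1$. Define
\[
d_j:=\min\{H(x_{j+1})-H(x_j),\,2s\},\qquad D_j:=d_{j+1}-d_{j-1},
\]
with $d_j:=2s$ when $H(x_{j+1})=\infty$. The $d_j$ are non-decreasing, so $D_j\ge0$ and $\sum_jD_j\le4s$.

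Each $d_j$ is known to within $2t_1$. If the measurement at $x_j$ is at least $2.5$, then $H(x_j)>2$ and convexity forces $d_j=2s$. Otherwise $H(x_j)<3-2s$, and truncating $H$ at $3$ does not change $d_j$. We can therefore compute numbers $\bar D_j\in[D_j+t_1,D_j+9t_1]$.

Suppose that $x^*\in[x_j,x_{j+1}]$. The right derivative of $H$ at $x^*$ is at least $1/(x^*+\gamma)$, which is at most $2$. Hence $s/(x^*+\gamma)\le d_{j+1}$. Also $H(x^*)-H(x^*-s)\ge d_{j-1}$. It follows that
\[
u^*-u(x^*-s)\le\frac s{x^*-s+\gamma}-d_{j-1}\le D_j+8s^2\le\bar D_j.
\]
Thus $\ell(\bar D_j)\ge s$, and
\begin{equation}\label{eq:ell}
\ell(t_2)\ge st_2/\bar D_j.
\end{equation}

\emph{The second batch.} Suppose first that the hull of the retained points contains at least three grid points. Two of them lie on the same side of $x^*$. The two grid points nearest to $x^*$ on that side then have values in $[u_{\max}-4t_1,u_{\max}]$. Extending their chord gives $u^*\le u_{\max}+4t_1$. Hence $|J|\le2\ell(8t_1)\le16(t_1/t_2)\ell(t_2)$, and $\lceil16t_1/t_2\rceil$ equal parts give a fine grid.

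Otherwise $J$ consists of at most three cells. Cut it into $\lceil3\max_j\bar D_j/t_2\rceil$ equal parts, where the maximum is over its cells. This grid is fine by \eqref{eq:ell}. It depends only on $J$, so costs with the same $J$ share it. There are at most $q$ distinct intervals of this type, and each cell belongs to at most six of them. Their total number of parts is at most
\[
q+\frac3{t_2}\Big(6\sum_jD_j+9qt_1\Big)\lesssim\frac{qt_1}{t_2}.
\]
This proves the upper bound. \qed

\subsection{The Lower Bound in Theorem \ref{thm:price}}

We place $k\le q$ independent pricing problems in disjoint blocks. Put
\[
\nu:=\frac1{20k},\qquad w:=\frac{4^{-B}\nu}{10},\qquad r_B:=\frac{13\cdot4^B\eps}{\nu w}\asymp_Bk^2\eps,\qquad r_b:=r_B^{(1-3^{-b})/(1-3^{-B})}.
\]
There is a constant $a_B\in(0,1]$ such that $k\le a_B\eps^{-1/2}$ implies $r_b\le r_{b-1}/6$ for $1\le b\le B$. Take $k=1$ if $B=1$, and $k=\min\{q,\lfloor a_B\eps^{-1/2}\rfloor\}$ otherwise. Both choices are admissible when $\eps\le a_B^2$.

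\emph{A random valley.} Start with $I_0:=[0,1]$ and $V_0:=0$. For $b=1,\ldots,B$, place an interval $I_b$ of length $r_b$ uniformly within the middle third of $I_{b-1}$. Obtain $V_b$ by lowering $V_{b-1}$ on $I_b$ by $4^{1-b}r_{b-1}$ and interpolating linearly to the endpoints of $I_{b-1}$. The new slopes have absolute value in $4^{1-b}[3/2,3]$, so $V_b$ is convex.

Repeat the step once more, with $I_{B+1}$ equal to the left or right trisection point of $I_B$, to obtain $V^0$ or $V^1$. Each $V^\sigma$ is convex, vanishes at $0$ and $1$, and has slopes of absolute value between $\frac32\,4^{-B}$ and $3$. It differs from $V_b$ only on $I_b$, and by at most $2r_b$.

\emph{The distribution.} Let $V^{(1)},\ldots,V^{(k)}$ be independent copies of $V^\sigma$ with a fair bit $\sigma$. Let $\Psi_j(z)$ equal $0$ for $z\le0$, $V^{(j)}(z)+3z$ on $[0,1]$, and $6z-3$ for $z\ge1$. With $z_j:=1/10+(j-1)w$, use \eqref{eq:gamma} with
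\[
\Gamma(x):=\nu w\sum_{j=1}^k\Psi_j\big((x-z_j)/w\big).
\]
This cdf is IFR, and $V^{(j)}$ affects it only in the block $(z_j,z_j+w)$. All blocks lie in $[0.1,0.105]$, where $S$ is bounded away from $0$ and $1$. Define $\gamma_j$ by
\[
\frac1{z_j+\gamma_j}=\frac1{1-z_j}+(6j-3)\nu.
\]
The right side lies in $[1.11,1.42]$, so $c_j:=1-\gamma_j\in[0,1/2]$. If $k<q$, repeat costs to fill the list.

On block $j$, the log-profit for $c_j$ equals, up to a constant,
\[
\ln(x+\gamma_j)+\ln(1-x)-(6j-3)\nu x-\nu wV^{(j)}\big((x-z_j)/w\big).
\]
The sum of the first three terms has derivative zero at $z_j$ and second derivative at most $5$ in absolute value. Its slope on the block is thus at most $5w=4^{-B}\nu/2$ in absolute value. Hence the bottom $x_j^*$ of the valley is the maximizer. By concavity, the log-profit at any $x$ falls short of its maximum by at least $4^{-B}\nu|x-x_j^*|$.

An acceptable price loses at most $2\eps$ in log-profit, so it lies within $2\cdot4^B\eps/\nu<wr_B/6$ of $x_j^*$. The two possible bottoms for given $I_1,\ldots,I_B$ are $wr_B/3$ apart. No price is this close to both.

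\emph{One block.} Consider the task of locating $x_j^*$ to this precision from observations in block $j$. Apply Lemma~\ref{lem:hybrid}, with $G_b$ obtained by using $V_b$ in place of $V^{(j)}$. Given $I_1,\ldots,I_{b-1}$, a fixed point lies in $I_b$ with probability at most $6r_b/r_{b-1}$. There the divergence is $O((\nu wr_b)^2)$. Since $r_b^3/r_{b-1}=r_B^{2/(1-3^{-B})}$ for every $b$, the hypothesis holds with
\[
\alpha\asymp_Bk^{-4}(k^2\eps)^{2/(1-3^{-B})}.
\]
Average failure probability at most $1/10$ therefore requires at least a constant times $1/\alpha$ observations in the block.

\emph{All blocks.} Take a successful design with budget $N$. Under the random cdf above, some block $j$ receives at most $N/k$ observations in expectation. Stop the design if a batch would bring this count above $20N/k$. By Markov's inequality, the average failure probability for block $j$ is then at most $\delta+1/20\le1/10$. The other valleys are independent of $V^{(j)}$, so they and all observations outside block $j$ can be simulated by internal randomization. We obtain a $B$-batch design for the one-block task with budget $20N/k$. Therefore
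\[
N\gtrsim\frac k\alpha\asymp_B\frac k{\eps^2}\Big(\frac1{k^2\eps}\Big)^{2/(3^B-1)}.
\]
For $B=1$ and $k=1$, this is $\eps^{-3}$. For $B\ge2$ we have $k\asymp_B\bar q$, and it is of order $P_B$. \qed

\end{document}
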